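# How precisely can a fast network learn? Packing numbers and strategic experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward-looking agents in a connected network choose between a safe arm and a risky arm that is either good or bad. All actions and outcomes are relayed at one link per period. We assume that a trial has negative expected payoff, that a lone agent would nevertheless run one, and that some bad news is inconclusive. In every Nash equilibrium of every network, we bound each agent's error exponent at each date from above by a packing number, and from below by a covering number, of a ball around her. The bounds agree up to constants on bounded-degree and spatial networks. For the exponential bandit we find the exact packing radius $R$. Errors are bounded away from zero uniformly over all networks of diameter at most $R$, whereas at diameter $R+1$ they can be exponentially small in the number of agents. With divisible effort, and for pure equilibria in which experimentation ends, we determine the lowest probability of abandoning a good arm at each diameter, up to the effect of one trial.

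**Key Words:** Strategic Experimentation, Networks, Speed of Learning, Packing Numbers

**JEL codes:** C73, D83, D85

*"Wisely and slow; they stumble that run fast."* William Shakespeare

## 1 Introduction

A laboratory that considers testing a doubtful idea must ask how soon it would hear the answer from someone else. If results circulate quickly, each test informs many people, but few tests are worth their private cost. A community may therefore end up knowing less because it communicates well.

Wuggenig (2015) studies this tension in an exponential bandit game in which verifiable reports travel one link per period. Comparing equilibria of the complete network, the ring and the star in which agents in the same position behave alike, she finds a trade-off between the speed and the precision of learning. She leaves open what happens in general irregular networks, in general asymmetric equilibria and under other payoff processes. These questions share a difficulty: agents hold different beliefs and can reward or punish each other, so there is little hope of listing the equilibria.

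We show that equilibrium learning can be bounded without such a list. Measure an agent's precision at date $t$ by minus the logarithm of the probability that she uses the wrong arm. Suppose that trials are indivisible, that a trial is costly but worthwhile for a lone agent, and that some bad news is inconclusive. Theorem 1 gives two bounds, valid for all finite payoff distributions satisfying these assumptions, all connected networks and all Nash equilibria. Up to constants:

- Precision is at most the number of *mutually distant* agents from whom she has heard.
- Precision is at least the fractional number of balls of a fixed radius needed to cover a slightly smaller region.

On bounded-degree networks, and on spatial networks of any population density, the bounds have the same order. They then determine the order of the whole learning curve, whichever equilibrium is played.

For the exponential bandit, Theorem 2 says exactly what "distant" means. The radius is the number $R$ of periods that a trial needs to repay its cost. No equilibrium of any network of diameter at most $R$ comes close to complete learning, however large the population. At diameter $R+1$, errors can be exponentially unlikely in the population size. Theorem 3 gives explicit bounds for pure equilibria of Wuggenig's model with divisible effort. For equilibria in which experimentation ends, it yields the frontier between diameter and precision in closed form, up to one trial.

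The upper bounds are the main contribution. They would be easy if an agent experimented only for the sake of her own result. But her trial may also trigger trials by others, and under mixed strategies agents need not agree on who will experiment last. For Theorem 2 we use the fact that anyone who rewards a failed trial has seen it, together with every failure its author had seen. Chains of rewards are therefore short, and each trial can reward only a bounded number of others. This lets us charge all experimentation, in expectation, to agents who were locally almost alone.

The analysis builds on Bolton and Harris (1999) and Keller, Rady and Cripps (2005). That delay can mitigate free-riding is due to Bimpikis and Drakopoulos (2014) and Wuggenig (2015). Our counting argument replaces the last-experiment argument that Heidhues, Rady and Strack (2015) use under public information; see also Renault, Solan and Vieille (2025). The connection between free-riding and independent sets comes from the static model of Bramoullé and Kranton (2007).

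The closest recent work is Board and Meyer-ter-Vehn (2024). They find density thresholds for asymptotic learning in large random networks of forward-looking agents who observe their neighbors' conclusive successes. Their agents do not relay reports, so neither model contains the other. Our bounds cover arbitrary graphs, inconclusive payoffs and finite dates. For agents who are not forward-looking, Bala and Goyal (1998) show that many disjoint neighborhoods promote learning, an idea that underlies our lower bound. Zollman (2007) finds by simulation that sparse networks are slower and more reliable.

With exogenous signals, Acemoglu, Bimpikis and Ozdaglar (2014) and Mossel, Sly and Tamuz (2015) relate asymptotic learning to network geometry. Huang, Strack and Tamuz (2024) bound the rate of learning from actions over all equilibria. Like theirs, our upper bound has the flavor of Grossman and Stiglitz (1980). Finally, independence numbers of graph powers and fractional domination numbers appear in regret bounds for non-strategic bandit algorithms (Cesa-Bianchi, Gentile, Mansour and Minora, 2016; Buccapatnam, Eryilmaz and Shroff, 2014).

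Section 2 sets out the model, and Section 3 defines the relevant radii. Section 4 treats general payoffs, Section 5 the exponential bandit and Section 6 divisible effort. Section 7 concludes. The proofs are in the Appendix.

## 2 Model

### 2.1 A two-armed bandit model

There are $n$ agents, who act at dates $t=1,2,\dots$ and have discount factor $\delta\in(0,1)$. The state is $\theta\in\{0,1\}$, with common prior $p=\mathbb P(\theta=1)$. At each date agent $i$ uses the safe arm, $\phi_i(t)=0$, or runs a *trial* of the risky arm, $\phi_i(t)=1$.

The safe arm pays zero. A trial pays an amount drawn from a finitely supported distribution $f_\theta$ with mean $E_\theta$, where $E_0<0<E_1$. Draws are independent given $\theta$. We write $E_p=pE_1+(1-p)E_0$. Agent $i$ maximizes
$$(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}\phi_i(t)E_\theta .$$
Let $V$ be the value of this problem for a lone agent. Two assumptions hold throughout.

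**Assumption 1.** $E_p<0<V$.

**Assumption 2.** There is a payoff $X_L$ with $0<f_1(X_L)<f_0(X_L)$.

The first says that experimenting is costly but worthwhile in autarky. The second says that a good arm can produce discouraging evidence.

In the *exponential bandit* there are two payoffs $X_L<X_H$, with $f_0(X_H)=0$ and $f_1(X_H)=\pi\in(0,1)$. The payoff $X_H$ is called a breakthrough.

### 2.2 The network structure

The set $N$ of agents forms a commonly known, connected, undirected graph with distance $d$. Let $B_i(r)=\{j:d(i,j)\le r\}$, which is empty for $r<0$.

A set of agents is *$r$-separated* if any two of them are at distance greater than $r$. For $W\subseteq N$, the *packing number* $\alpha_r(W)$ is the largest size of an $r$-separated subset of $W$. Thus $\alpha_1$ is the independence number. The *fractional covering number* is
$$\gamma_r(W)=\max\Big\{\sum_{j\in W}w_j:\ w\ge0,\ \sum_{j\in W\cap B_l(r)}w_j\le1\ \text{ for all } l\in N\Big\}.$$
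By linear programming duality, it is the least total weight of a fractional cover of $W$ by balls of radius $r$.

Such a ball contains at most one point of a $2r$-separated set, and the balls around a maximal $r$-separated subset cover $W$. Hence
$$\alpha_{2r}(W)\le\gamma_r(W)\le\alpha_r(W).\tag{1}$$

### 2.3 Information and timing

As in Wuggenig (2015), agents observe their own and their neighbors' actions and payoffs at the end of each period. These records are forwarded automatically and truthfully at one link per period.

Call a pair $z=(i,t)$ a *site*. We say that $(j,s)$ *precedes* $(i,t)$, and write $(j,s)\prec(i,t)$, if
$$s+\max\{d(i,j),1\}\le t .$$
At site $z$ the agent knows the actions and payoffs at exactly the sites that precede $z$. By the triangle inequality, $\prec$ is transitive.

### 2.4 Strategies, equilibrium and precision

Strategies may be mixed and may depend on everything an agent has observed. The solution concept is Nash equilibrium, so bounds that hold in all equilibria also apply to perfect Bayesian and Markov perfect equilibria. An equilibrium exists by the usual truncation argument (Fudenberg and Levine, 1983).

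The *precision* of agent $i$ at date $t$ is
$$\Lambda_i(t)=-\log\mathbb P\big(\phi_i(t)\ne\theta\big).$$
Its growth in $t$ describes how fast she learns, and its long-run level describes how much. Unless stated otherwise, *constants* depend only on $(f_0,f_1,\delta,p)$. In particular, they do not depend on the network or on the equilibrium.

## 3 The Single Agent and the Relevant Radii

Consider a trial that reveals a good arm with probability $\pi\in(0,1]$. It costs $|E_p|$, and it returns $\pi pE_1$ in each later period until the agent would have learned the state anyway. Its *payback period* is
$$R_\pi=\max\big\{r\ge1:\ \pi pE_1(\delta+\dots+\delta^{r-1})<|E_p|\big\},$$
where the sum is empty for $r=1$. For general payoffs we use $R_1$, the payback period of a perfectly informative trial. It is finite because $V>0$.

A second radius measures how long an agent is willing to wait for others:
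$$S=\min\{s\ge1:\ \delta^{s+1}pE_1<V\}.$$

For the exponential bandit we write $R=R_\pi\ge R_1$ and
$$v=1-\frac{(1-\delta)|E_p|}{\delta\pi pE_1}.$$
Under Assumption 1 we have $0<v<1$. The number $v$ rises from $0$ to $1$ as the prior rises from the single-agent cut-off to the myopic cut-off. In these terms,
$$\delta^R\le v<\delta^{R-1}.\tag{2}$$

Trying once and continuing only after a breakthrough yields $\delta\pi v\,pE_1$. Therefore $S\le s$ whenever $\delta^s<\pi v$, and so $S\le R+1+\log\pi/\log\delta$. As the prior falls to the single-agent cut-off, $R$ diverges while $S-R$ remains bounded above.

## 4 Arbitrary Networks

**Theorem 1.** *There are constants $c,C>0$ such that, in every Nash equilibrium of every connected network, for all $i$ and $t$,*
$$c\,\gamma_S\big(B_i(t-S-1)\big)-C\ \le\ \Lambda_i(t)\ \le\ C\,\alpha_{R_1}\big(B_i(t-1)\big).$$

The ball $B_i(t-1)$ consists of the agents from whom $i$ can have heard. By (1), her precision lies between packing numbers of nearly this region at the scales $2S$ and $R_1$. A group whose members are all within distance $R_1$ of each other contributes at most a constant to the upper bound, whatever its size.

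The two scales are interchangeable if small balls contain few independent agents.

**Corollary 1.** *Suppose that $\alpha_1(B_j(2))\le\Delta$ for all $j$. There are constants $c,C>0$, which also depend on $\Delta$, such that in every Nash equilibrium*
$$c\,\alpha_1\big(B_i(t)\big)-C\ \le\ \Lambda_i(t)\ \le\ C\,\alpha_1\big(B_i(t)\big).$$

The corollary covers all networks of bounded degree. Precision is of order $\min\{t,n\}$ on the ring and of order $\min\{t^k,n\}$ on a $k$-dimensional square grid.

It also covers, with $\Delta=5^k$, connected networks of agents who are placed in $\mathbb R^k$ and linked when their Euclidean distance is at most one. Degrees are then unrestricted. What a spatial society learns depends on the territory it occupies, and crowding more agents into that territory cannot raise precision beyond a bound set by the territory.

## 5 The Exponential Bandit

With conclusive breakthroughs, the radius in the upper bound can be raised to the true payback period, and no further.

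**Theorem 2.** *Consider the exponential bandit. There are constants $c,C,L>0$ with the following properties.*

*(i) In every Nash equilibrium of every connected network, for all $i$ and $t$,*
$$\Lambda_i(t)\le C\,\alpha_R\big(B_i(t+L)\big).$$
*In particular, $\Lambda_i(t)\le C$ if the diameter is at most $R$.*

*(ii) There are arbitrarily large networks of diameter $R+1$ with a Nash equilibrium in which $\Lambda_i(t)\ge cn$ for all $i$ and all $t\ge R+2$.*

Thus no scheme of rewards, punishments or randomization lowers the diameter that complete learning requires. For the parameters of Wuggenig's effort plots, $\pi=0.2$, $\delta=0.9$ and $E_1=-E_0=1$, we have $R=4$ at $p=0.4$ and $R=13$ at $p=0.3$.

One well-connected agent can therefore do great harm. Suppose that $R\ge2$, and add to a ring a hub who is linked to everybody. Precision falls from order $\min\{t,n\}$ to at most a constant. Once $n$ and $t$ exceed a fixed threshold, every agent errs more often with the hub than without, whichever equilibria are played.

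For a range of parameters, the packing number is attained on every network.

**Proposition 1.** *Consider the exponential bandit with $v\le\pi\delta^{R-1}$, and let $I\subseteq N$ be a maximal $R$-separated set. There is a Nash equilibrium in which the members of $I$ run one trial at date 1, and nobody runs another before hearing of a breakthrough. Hence, for every $i$ and $t\ge2$, some equilibrium has*
$$\Lambda_i(t)\ge|\log(1-\pi)|\;\alpha_R\big(B_i(t-1)\big).$$

If $\pi>\delta$, the hypothesis holds on an interval of priors for each value of $R$.

The proposition also shows that a gap between covering and packing is unavoidable. In the star with $R=1$, the hub alone and the set of all peripheral agents are both maximal separated sets. The corresponding equilibria have $\gamma_1(N)=1$ and $\alpha_1(N)=n-1$ initial trials.

## 6 Divisible Effort and the Speed–Precision Frontier

We now let $\phi_i(t)\in[0,1]$ in the exponential bandit. Effort $\phi$ has expected payoff $\phi E_\theta$ and produces a breakthrough with probability $\theta\pi\phi$. As in Wuggenig (2015), this section considers pure strategies.

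Evaluating efforts along the play without breakthroughs, put
$$Q_i(t)=\prod_{z\prec(i,t)}(1-\pi\phi_z),\qquad Q_\infty=\prod_z(1-\pi\phi_z).\tag{3}$$
Given a good arm, $Q_i(t)$ is the probability that $i$ has no news of a breakthrough at date $t$, and $Q_\infty$ is the probability that there never is one. The final posterior odds are $Q_\infty$ times the prior odds, so $Q_\infty$ measures precision in Wuggenig's sense.

An equilibrium is *terminating* if only finitely many of these efforts are positive, as in the profiles she studies.

**Theorem 3.** *The following hold in every connected network.*

*(i) In a terminating pure Nash equilibrium, for $1\le r\le R$,*
$$Q_i(t)\ge\Big[(1-\pi)\Big(1-\frac{v}{\delta^{r-1}}\Big)\Big]^{\alpha_r(B_i(t-1))}.$$
*In any other pure Nash equilibrium, $Q_\infty\ge(1-v)(1-\delta)/n$.*

*(ii) In every pure Nash equilibrium, if $\delta^s<\pi v$, then*
$$Q_i(t)\le\Big[\frac{1-\pi v}{1-\delta^s}\Big]^{\gamma_s(B_i(t-s-1))}.$$

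*(iii) There is a terminating pure Nash equilibrium with $Q_i(t)\le\mu^{\gamma_R(B_i(t-R-1))}$ for all $i$ and $t$, where*
$$\mu=\max\Big\{1-\pi,\ \frac{1-v}{1-\delta^R}\Big\}.$$
*Here $\mu<1$ unless $v=\delta^R$.*

Wuggenig measures speed by the time that information needs to reach everyone, which is the diameter. Let $Q^*(D)$ be the infimum of $Q_\infty$ over all networks of diameter at most $D$, of any size, and over their terminating pure Nash equilibria.

**Corollary 2.** *For every $D\ge1$,*
$$(1-\pi)\Big(1-\frac{v}{\delta^{D-1}}\Big)^{+}\le Q^*(D)\le\Big(1-\frac{v}{\delta^{D-1}}\Big)^{+}.$$

The two sides differ by one failed trial. Apart from this, each additional period of delay multiplies the best attainable probability of discovery by $1/\delta$, until that probability reaches one.

Beyond the threshold, Theorem 3 also determines growth rates in networks that Corollary 1 does not cover. In a *matrix organization* the agents are the vectors in $\{1,\dots,\ell\}^D$, and two of them are linked if they differ in one coordinate. The diameter is $D$ and $n=\ell^D$.

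**Corollary 3.** *Fix $D>R$, let $v\ne\delta^R$, and let $\ell\to\infty$. The supremum of $-\log Q_\infty$ over pure Nash equilibria of the matrix organization is of order $n^{1-R/D}$. If $\delta^R<\pi v$, every pure Nash equilibrium has this order.*

## 7 Discussion

A link has two effects on the bounds. It enlarges the region from which an agent has heard by a given date, and it can reduce the number of mutually distant agents within a given region. The first effect disappears once reports have crossed the network, while the second is permanent. This is the general form of the trade-off that Wuggenig observed in three networks.

The results have several limits.

- The proofs rely on automatic and truthful relaying.
- The constants in Theorems 1 and 2 are not sharp.
- For inconclusive good news we have a valid packing radius, but we do not identify the largest one for each payoff distribution.
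- We do not treat mixed strategies together with divisible effort.
- The equilibria that we construct are shown to be Nash equilibria. We do not specify sequentially rational play after deviations.

On the other hand, the upper bounds in Theorems 1 and 2 never use independence of the agents' randomizations. They therefore survive coordination by a mediator who sends private recommendations before play and knows nothing about the state.

## A Appendix

We represent mixed strategies by private random variables $\xi=(\xi_i)_{i\in N}$, which are independent of each other, of $\theta$ and of the payoff draws. A potential payoff is drawn in advance for every site. Let $\mathcal I_z$ be the information at $z=(i,t)$, including $\xi_i$, so that $\phi_z$ is $\mathcal I_z$-measurable. We write $z\preceq z'$ if $z\prec z'$ or $z=z'$.

We use two facts repeatedly. First, if $i$ changes her strategy from $z$ onward, play changes only at sites $z'\succeq z$. Second, in a Nash equilibrium such a change almost surely does not raise her continuation payoff conditional on $\mathcal I_z$. Otherwise she could adopt it on the event where it does.

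Let $k_z$ be the number of trials that precede $z$. Put
$$p_z=\mathbb P(\theta=1\mid\mathcal I_z),\qquad b_z=\min\{p_z,1-p_z\},\qquad \bar E=\max\{E_1,|E_0|\},$$
$$a=f_1(X_L),\qquad h=\sum_x\sqrt{f_0(x)f_1(x)}\in(0,1).$$
Besides the laws $\mathbb P_\theta$ of play in the two states, we use two auxiliary laws. Under $\mathbb P_*$ payoffs are drawn from $\sqrt{f_0f_1}/h$. Under $\mathbb P_L$ every trial pays $X_L$.

**Lemma 1.** *Let $z=(i,t)$ and $z'=(i,t')$ with $t'\ge t$. Under any strategy profile:*

*(a) $\mathbb E[b_{z'}\mathbf 1\{k_{z'}-k_z\ge M\}\mid\mathcal I_z]\le h^M$ for every $M$;*

*(b) $\min\{p,1-p\}\,a^{\mathbb E_Lk_z}\le\mathbb E\,b_z\le\mathbb E_*h^{k_z}$.*

*Moreover, there is a constant $C_0$ such that in every Nash equilibrium:*

*(c) $\mathbb E\,b_z\le\mathbb P(\phi_z\ne\theta)\le C_0\,\mathbb E\,b_z$.*

**Proof.** Condition on $\xi$. Since $\prec$ is transitive, each action preceding $z$ is determined by payoffs that precede $z$. A feasible record of the sites preceding $z$ thus has probability $\prod f_\theta(x)$ in state $\theta$, where the product runs over its trials. The posterior odds are therefore the prior odds times $\prod f_1(x)/f_0(x)$, whether or not $\xi$ is known.

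Now condition also on this record. Let $\omega$ be the additional record seen by $z'$, and let $k(\omega)$ be its number of trials. The contribution of $\omega$ to the conditional mean of $b_{z'}$ is
$$\min\{p_z\mathbb P_1(\omega),(1-p_z)\mathbb P_0(\omega)\}\le\sqrt{\mathbb P_1(\omega)\mathbb P_0(\omega)}=h^{k(\omega)}\mathbb P_*(\omega).$$
Summing over $\omega$ with $k(\omega)\ge M$ gives (a). Starting from date 1 and summing over all $\omega$ gives the upper bound in (b).

Given $\xi$, the record in which all trials pay $X_L$ has probability at least $a^{k_z}$ in both states. Thus $\mathbb E\,b_z\ge\min\{p,1-p\}\,\mathbb E_La^{k_z}$, and Jensen's inequality completes (b).

The first inequality in (c) holds because $\phi_z$ is $\mathcal I_z$-measurable. For the second, note that relative to full information a wrong action costs between $\min\{E_1,|E_0|\}$ and $\bar E$. From date $t$ on, the agent could always take the action suited to the state that is more likely at $z$. Hence
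$$\min\{E_1,|E_0|\}\,\mathbb P(\phi_z\ne\theta)\le\frac{\bar E}{1-\delta}\,\mathbb E\,b_z.\qquad\blacksquare$$

The next lemma is deterministic. Fix $r\ge1$, weights $y_z\ge0$ and a threshold $M$. For $z=(i,t)$ let
$$A(z)=\{(j,s):\ s\le t,\ (j,s)\prec(i,t+r)\},\qquad m(z)=\sum_{z'\in A(z)}y_{z'} .$$
Call $z$ *quiet* if $m(z)\le M$.

**Lemma 2.** *A site that precedes a quiet site is quiet. The quiet sites of the agents in a set $W$ have total weight at most $M\alpha_r(W)$.*

**Proof.** If $(i,t)\prec(i',t')$, then $t<t'$ and $(i,t+r)\prec(i',t'+r)$. So $A(i,t)\subseteq A(i',t')$, which proves the first claim.

For the second, take any finite collection of quiet sites of agents in $W$. Select a site $(i,t)$ with the latest date, and delete from the collection all sites of agents in $B_i(r)$. The deleted sites lie in $A(i,t)$, so they weigh at most $M$. Repeat until the collection is empty. The selected agents are $r$-separated, so there are at most $\alpha_r(W)$ rounds. ■

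**Proof of Theorem 1.**

*Upper bound.* Put $r=R_1$, and use the weights $y_z=\phi_z$ from equilibrium play. Call a trial at $z$ *pessimistic* if all trials preceding $z$ paid $X_L$.

At such a trial the odds are the prior odds times $(a/f_0(X_L))^{k_z}$, so $p_z\le p$. The continuation payoff is at most
$$(1-\delta)E_{p_z}+\delta p_zE_1.\tag{A.1}$$
It is also nonnegative, so the odds are at least $(1-\delta)|E_0|/E_1$. Hence there is a constant integer $K$ such that, almost surely, $k_z<K$ at every pessimistic trial.

Define $\eta$ by
$$2\eta\bar E=(1-\delta)|E_p|-(\delta-\delta^r)pE_1 .$$
Then $\eta>0$ by the definition of $R_1$. Choose an integer $M>K$ with $h^{M-K}\le\eta$.

Instead of running a pessimistic trial at $z=(i,t)$, the agent could use the safe arm for $r$ periods. She could then act forever on whichever state is more likely at date $t+r$. This deviation leaves play on $A(z)\setminus\{z\}$ unchanged. So if $z$ is not quiet in equilibrium play, she sees at least $M-K$ new trials by date $t+r$. By Lemma 1(a), applied to the deviation, her continuation payoff is at least
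$$\delta^r\Big[p_zE_1-\bar E\big(\mathbb P(z\text{ quiet}\mid\mathcal I_z)+h^{M-K}\big)\Big].$$
This cannot exceed (A.1). Since $p_z\le p$, it follows that $\mathbb P(z\text{ quiet}\mid\mathcal I_z)\ge\eta$ at every pessimistic trial.

Sum over all sites of agents in $W=B_i(t-1)$. By Lemma 2, these agents run at most $M\alpha_r(W)/\eta$ pessimistic trials in expectation.

Next, fix $\xi$ and suppose that a trial is run at $z$ when all payoffs are $X_L$. In the good state the corresponding record occurs with probability $a^{k_z}>0$, and it leads to a pessimistic trial. So $k_z<K$ for almost every such $\xi$, and
$$\mathbb P(\text{pessimistic trial at }z)\ge p\,a^K\,\mathbb P_L(\phi_z=1).$$
Every site that precedes $(i,t)$ belongs to an agent in $W$. Therefore
$$\mathbb E_Lk_{(i,t)}\le\frac{M\alpha_r(W)}{\eta\,p\,a^K}.$$
The upper bound follows from Lemma 1(b), (c) and $\alpha_r(W)\ge1$.

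*Lower bound.* The event $\{k_z=0\}$ is determined by $\xi$. It is therefore independent of $\theta$ and has the same probability under $\mathbb P$ and $\mathbb P_*$. On this event the belief at $z$ is $p$, so the expected current payoff is at most zero.

Write $k^j=k_{(j,S+1)}$. Agent $j$ can secure $V$ by ignoring all reports. Separating her first $S+1$ periods from the rest gives
$$V\le pE_1\big[\mathbb P(k^j\ge1)+\delta^{S+1}\big].$$
Thus $\mathbb P_*(k^j\ge1)\ge\beta$, where $\beta=V/(pE_1)-\delta^{S+1}>0$.

We use the generalized Hölder inequality of Finner (1992). Let $Y_1,\dots,Y_n$ be independent, and let each $Z_j\ge0$ be a function of $(Y_l)_{l\in T_j}$. If $w_j\ge0$ and $\sum_{j:\,l\in T_j}w_j\le1$ for every $l$, then
$$\mathbb E\prod_jZ_j^{w_j}\le\prod_j(\mathbb EZ_j)^{w_j}.$$

Let $Y_l$ consist of $\xi_l$ and the potential payoffs of agent $l$. These variables are independent under $\mathbb P_*$, and $k^j$ depends only on those with $l\in B_j(S)$.

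Let $w$ attain $\gamma=\gamma_S(B_i(t-S-1))$. For $j$ in this ball we have $(j,S+1)\preceq(i,t)$. Each trial is counted in $\sum_jw_jk^j$ with total weight at most one, so $k_{(i,t)}\ge\sum_jw_jk^j$. Consequently
$$\mathbb E_*h^{k_{(i,t)}}\le\prod_j\big(\mathbb E_*h^{k^j}\big)^{w_j}\le\big(1-\beta(1-h)\big)^{\gamma}.$$
Lemma 1(b), (c) completes the proof. ■

**Proof of Corollary 1.** The upper bound follows from $\alpha_{R_1}\le\alpha_1$.

A ball of radius 2 is covered by the unit balls around a maximal 1-separated subset, and there are at most $\Delta$ of these. By induction, a ball of radius $r\ge1$ is covered by $\Delta^{r-1}$ unit balls. Hence $\alpha_1(B_j(r))\le\Delta^r$.

For $t>S$, take a largest $2S$-separated subset of $B_i(t-S-1)$. The balls of radius $3S+1$ around its points cover $B_i(t)$. By (1),
$$\alpha_1(B_i(t))\le\Delta^{3S+1}\gamma_S(B_i(t-S-1)),$$
and Theorem 1 applies. For $t\le S$ we have $\alpha_1(B_i(t))\le\Delta^S$, which is absorbed by the additive constant. ■

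## B The Exponential Bandit

The next two lemmas apply both to mixed strategies with indivisible trials and to pure strategies with divisible effort. All efforts are evaluated along the play without breakthroughs, which is the play under $\mathbb P_0$. The product $Q_i(t)$ is given by (3) and may depend on $\xi$. Put
$$\kappa=\frac{(1-p)|E_0|}{pE_1}=1+\frac{\pi\delta}{1-\delta}(1-v),\qquad \nu_u=(1-\delta)\delta^{u-1}\quad(u\ge1).$$

For $z=(i,t)$ and $u\ge1$, let $\hat Q_u$ be the product of $1-\pi\phi_{z'}$ over the sites $z'\prec(i,t+u)$ with $z'\not\succeq z$. Let $F_u$ be the total effort at sites $z'$ with $z\prec z'\prec(i,t+u)$. Thus $\hat Q_u$ reflects the information that $i$ receives whatever she does, and $F_u$ is the later effort that may depend on her action.

We have $\hat Q_u\le Q_i(t)\le1$. From now on we use the weights $y_z=-\log(1-\pi\phi_z)$ in Lemma 2. For $u\ge r$, every site of $A(z)\setminus\{z\}$ enters $\hat Q_u$. Hence
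$$\sum_u\nu_u\hat Q_u\le1-\delta^{r-1}+\delta^{r-1}\frac{e^{-m(z)}}{1-\pi}.\tag{B.1}$$

**Lemma 3.** *In a Nash equilibrium, $\mathbb P_0$-almost surely,*
$$(1-v)\,\phi_z\le\mathbb E_0\Big[\sum_{u\ge1}\nu_u\hat Q_u\big(\phi_z+\min\{1/\pi,F_u\}\big)\ \Big|\ \mathcal I_z\Big].$$

**Proof.** Given $\xi$ and $\theta=1$, no breakthrough precedes $(i,t+u)$ with probability $Q_i(t+u)$. In that case, play at and before this site is the same as in the bad state.

Let $\Omega\in\mathcal I_z$ be an event on which no breakthrough precedes $z$. For $u\ge0$, the expected payoff of $i$ on $\Omega$ at date $t+u$, divided by $pE_1$, is at most
$$\mathbb E_0\Big[\mathbf 1_\Omega\Big(Q_i(t)-Q_i(t+u)+\phi_i(t+u)\big(Q_i(t+u)-\kappa\big)\Big)\Big].\tag{B.2}$$
Equality holds if she exerts full effort after news of a breakthrough.

Consider the deviation in which, on $\Omega$, she exerts no effort from date $t$ until she hears of a breakthrough, and full effort afterwards. Let $Q_i'$ denote the resulting products. The deviation is unprofitable and $Q_i\le1<\kappa$, so
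$$(\kappa-1)\,\mathbb E_0[\mathbf 1_\Omega\phi_z]\le\mathbb E_0\Big[\mathbf 1_\Omega\sum_{u\ge1}\delta^u\big(Q_i'(t+u)-Q_i(t+u)\big)\Big].$$
The deviation does not affect the sites that enter $\hat Q_u$, so $Q_i'(t+u)\le\hat Q_u$. Moreover,
$$\hat Q_u-Q_i(t+u)=\hat Q_u\Big[1-\prod_{z\preceq z'\prec(i,t+u)}(1-\pi\phi_{z'})\Big]\le\hat Q_u\big(\pi\phi_z+\min\{1,\pi F_u\}\big).$$
Divide by $\pi\delta/(1-\delta)$. Since $\Omega$ is arbitrary, the claim follows. ■

To construct equilibria we use *plans*. A plan is a fixed sequence of efforts that an agent follows until she hears of a breakthrough, after which she exerts full effort.

Suppose that all agents other than $i$ use plans. Let $q_i(t)$ be the product in (3) taken over their sites only, and put
$$G_i(t)=q_i(t)+\pi\sum_{u\ge1}\delta^uq_i(t+u),\qquad H_i(t)=(1-\pi)^{t-1}G_i(t)-\kappa .$$
The function $G_i$ is positive and nonincreasing, so $H_i$ is strictly decreasing. Since $q_i(1)=1$,
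$$H_i(1)\ \text{ has the sign of }\ \sum_u\nu_uq_i(1+u)-(1-v).\tag{B.3}$$
The next lemma is a discrete-time relative of the cut-off property in Board and Meyer-ter-Vehn (2024).

**Lemma 4.** *A plan with effort 1 where $H_i>0$ and effort 0 where $H_i<0$ is a best reply among all strategies.*

**Proof.** Full effort is optimal after news of a breakthrough. It therefore suffices to compare effort sequences $x(t)$ before such news. Let $\zeta(t)=\prod_{s<t}(1-\pi x(s))$, so that
$$Q_i(t)=q_i(t)\zeta(t),\qquad 1-\zeta(t)=\pi\sum_{s<t}x(s)\zeta(s).$$
By (B.2), applied from date 1, the payoff is an increasing affine function of
$$J(x)=\sum_t\delta^{t-1}x(t)\big[\zeta(t)G_i(t)-\kappa\big].$$

Replacing the $x(t)$ by independent Bernoulli variables with the same means preserves the mean of $J$. So it is enough to bound $J$ on sequences of zeros and ones. In such a sequence the $k$-th trial takes place at some date $t_k\ge k$. It contributes
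$$\delta^{t_k-1}\big[(1-\pi)^{k-1}G_i(t_k)-\kappa\big]\le\delta^{k-1}H_i(k)^+ .$$
Hence $J\le\sum_k\delta^{k-1}H_i(k)^+$. Since $H_i$ is strictly decreasing, the stated plans attain this bound. ■

**Proof of Theorem 2.**

*Part (i).* Take $r=R$ and $\varepsilon=\delta^{R-1}-v>0$. Choose $M$ and an integer $L_0$ such that
$$\frac{e^{-M}}{1-\pi}\le\frac\varepsilon4,\qquad\frac{\delta^{L_0}}{\pi}\le\frac\varepsilon4 .$$

We work under $\mathbb P_0$ and call $k_z$ the *rank* of a trial at $z$. At every trial, Lemma 3 gives $1-v\le(1-\pi)^{k_z}(1+1/\pi)$. So almost surely all ranks are below a constant integer $K$.

Call a trial *followed* if $F_{L_0}\ge1$. Since $F_u$ is nondecreasing in $u$,
$$\sum_u\nu_u\hat Q_u\min\{1/\pi,F_u\}\le\frac1\pi\mathbf 1\{\text{followed}\}+\frac\varepsilon4 .$$
By (B.1) and $\hat Q_u\le1$,
$$\sum_u\nu_u\hat Q_u\le1-\delta^{R-1}+\mathbf 1\{\text{quiet}\}+\frac\varepsilon4 .$$
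Substituting both bounds into Lemma 3 shows that, at every trial,
$$\frac\varepsilon2\le\mathbb P_0(z\text{ quiet}\mid\mathcal I_z)+\frac1\pi\,\mathbb P_0(z\text{ followed}\mid\mathcal I_z).\tag{B.4}$$

Now fix $i$ and $t$. Let $W_k=B_i(t-1+kL_0)$, and let $n_k$ be the expected number of trials of rank at least $k$ run by agents in $W_k$ at any date. Then $n_K=0$.

We sum (B.4) over the trials of rank exactly $k$ by agents in $W_k$, and take expectations. This is legitimate because both the action and the rank are $\mathcal I_z$-measurable. The two terms on the right are bounded as follows.

- Each trial has weight at least $\pi$. By Lemma 2, at most $M\alpha_R(W_K)/\pi$ of these trials are quiet.
- A followed trial precedes another trial, run by an agent at distance at most $L_0$ from its author. That agent lies in $W_{k+1}$. By transitivity of $\prec$, her trial has rank at least $k+1$. Since its rank is below $K$, it can play this role for fewer than $K$ trials. So the expected number of followed trials in the sum is at most $Kn_{k+1}$.

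The trials of rank above $k$ by agents in $W_k$ are counted in $n_{k+1}$. Altogether,
$$n_k\le\frac{2M}{\pi\varepsilon}\,\alpha_R(W_K)+\Big(1+\frac{2K}{\pi\varepsilon}\Big)n_{k+1}.$$
By backward induction, $n_0$ is at most a constant times $\alpha_R(W_K)$. Finally, $\mathbb P_L=\mathbb P_0$ and $\mathbb E_0k_{(i,t)}\le n_0$. Lemma 1(b), (c) proves the claim with $L=KL_0$.

*Part (ii).* For $D\ge1$ and $\ell\ge2$, define a network $T(D,\ell)$ from $\ell$ paths of length $\lfloor D/2\rfloor$. If $D$ is even, merge their inner ends into one agent. If $D$ is odd, link their inner ends to each other. Call the outer ends *tips*. Any two tips are at distance $D$, every other agent is within distance $D-1$ of all tips, and the diameter is $D$.

Take $D=R+1$. Let each tip use the plan $(1,0,0,\dots)$, and let everybody else use the zero plan.

For a tip, $q_i(1+u)=1$ for $u\le R$. So $H_i(1)\ge0$ by (2) and (B.3).

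Choose $\ell$ so large that $\delta^{R-1}\big(1-(1-\pi)^{\ell-1}\big)>v$. For a tip at $t=2$, and for any other agent at $t=1$, we have $q_i(t+u)\le(1-\pi)^{\ell-1}$ for all $u\ge R$. In both cases
$$G_i(t)\le1+\frac{\pi\delta}{1-\delta}\Big[1-\delta^{R-1}\big(1-(1-\pi)^{\ell-1}\big)\Big]<\kappa ,$$
so $H_i(t)<0$. By Lemma 4 the profile is an equilibrium.

From date $R+2$ on, every agent errs with probability $p(1-\pi)^\ell$, and $\ell\ge n/(R+1)$. ■

**Proof of Proposition 1.** A member of $I$ has $q_i(1+u)=1$ for $u\le R$, so $H_i(1)\ge0$. Since $v\le\pi$, she also has
$$H_i(2)\le(1-\pi)\Big(1+\frac{\pi\delta}{1-\delta}\Big)-\kappa=-\pi+\frac{\pi\delta}{1-\delta}(v-\pi)<0 .$$

By maximality, any other agent is within distance $R$ of a member of $I$. For her,
$$\sum_u\nu_uq_i(1+u)\le1-\pi\delta^{R-1}\le1-v,$$
so $H_i(1)\le0$. Lemma 4 shows that the profile is an equilibrium.

For the last claim, extend a largest $R$-separated subset of $B_i(t-1)$ to a maximal $R$-separated subset of $N$. For $t\ge2$, agent $i$ then errs with probability $pQ_i(t)\le(1-\pi)^{\alpha_R(B_i(t-1))}$. ■

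**Proof of Theorem 3.**

*Part (i).* Call a site *active* if its effort is positive. Suppose first that there are finitely many active sites. Define $M$ by $e^{-M}=(1-\pi)(1-v\delta^{1-r})$, which is positive by (2).

If an active site $z$ precedes no other active site, then $F_u=0$ for all $u$. Lemma 3 and (B.1) give
$$1-v\le1-\delta^{r-1}+\delta^{r-1}\frac{e^{-m(z)}}{1-\pi},$$
which says that $z$ is quiet. Every active site equals or precedes such a site, so all active sites are quiet by Lemma 2. The same lemma gives $-\log Q_i(t)\le M\alpha_r(B_i(t-1))$.

Suppose next that there are infinitely many active sites. Fix a date $T$, let $\bar\phi>0$ be the supremum of the efforts at dates $t\ge T$, and let $\bar Q=\max_jQ_j(T)$. At any site with date at least $T$ we have $\hat Q_u\le\bar Q$ and $\phi_z+F_u\le nu\bar\phi$. Since $\sum_u u\nu_u=1/(1-\delta)$, Lemma 3 gives
$$(1-v)\phi_z\le\frac{n\bar Q\bar\phi}{1-\delta}.$$
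Taking the supremum over these sites yields $\bar Q\ge(1-v)(1-\delta)/n$. The network is connected, so $\bar Q\to Q_\infty$ as $T\to\infty$.

*Part (ii).* Agent $j$ can secure $\delta\pi v\,pE_1$. By (B.2), her payoff is at most $\delta pE_1\sum_u\nu_u(1-Q_j(1+u))$. Hence
$$\pi v\le1-(1-\delta^s)\,Q_j(s+1).$$
Let $w$ attain $\gamma_s(B_i(t-s-1))$. Each site that precedes some $(j,s+1)$ with $j$ in this ball also precedes $(i,t)$. The agents $j$ for which it does so have total weight at most one. Therefore
$$Q_i(t)\le\prod_jQ_j(s+1)^{w_j},\tag{B.5}$$
and the claim follows.

*Part (iii).* Choose $T$ with $(1-\pi)^T\big(1+\pi\delta/(1-\delta)\big)<\kappa$. Then $H_j(t)<0$ for all $t>T$, whatever plans are used.

Identify the profiles of plans that vanish after $T$ with $[0,1]^{nT}$. Map each profile to the product, over $j$ and $t\le T$, of the sets $\arg\max_{x\in[0,1]}xH_j(t)$. Each $H_j(t)$ is continuous in the profile, so Kakutani's theorem gives a fixed point. By Lemma 4 it is a terminating equilibrium.

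In this equilibrium each agent has $\phi_j(1)=1$ or $H_j(1)\le0$. In the first case $Q_j(R+1)\le1-\pi$. In the second, (B.3) gives $(1-\delta^R)\,q_j(R+1)\le1-v$. Thus $Q_j(R+1)\le\mu$ in both cases. Apply (B.5) with $s=R$. ■

**Proof of Corollary 2.** For $D>R$ both bounds are zero. The profiles in the proof of Theorem 2(ii) remain equilibria with divisible effort by Lemma 4, and they show that $Q^*(D)=0$.

Let $D\le R$. A network of diameter at most $D$ has $\alpha_D(N)=1$, so the lower bound is Theorem 3(i) with $r=D$.

For the upper bound take $T(D,\ell)$, with $\ell$ so large that some $x\in(0,1)$ solves
$$(1-\pi x)^{\ell-1}=1-v\delta^{1-D}.$$
Let the tips use the plan $(x,0,0,\dots)$ and all others the zero plan. By (B.3), $H_i(1)=0$ for a tip. Any other agent hears from all $\ell$ tips within $D-1$ periods, so for her $H_i(1)<0$. By Lemma 4 this is an equilibrium, and $Q_\infty=(1-\pi x)^\ell\le1-v\delta^{1-D}$. ■

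**Proof of Corollary 3.** The distance between two agents is the number of coordinates in which they differ. Agents who agree in their last $D-R$ coordinates are within distance $R$, so $\alpha_R(N)\le\ell^{D-R}$. A ball of radius $R$ has at most $\binom DR\ell^R$ members, so uniform weights give $\gamma_R(N)\ge\ell^{D-R}/\binom DR$. Both numbers are thus of order $n^{1-R/D}$, which dominates $\log n$.

Let $t\to\infty$ in Theorem 3. Parts (i) and (iii) give the first claim. Parts (i) and (ii), with $r=s=R$, give the second. ■

## References

Acemoglu, D., Bimpikis, K., Ozdaglar, A. (2014), Dynamics of information exchange in endogenous social networks, *Theoretical Economics* 9: 41–97.

Bala, V., Goyal, S. (1998), Learning from neighbours, *Review of Economic Studies* 65: 595–621.

Bimpikis, K., Drakopoulos, K. (2014), Disclosing information in strategic experimentation, *working paper*.

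Board, S., Meyer-ter-Vehn, M. (2024), Experimentation in networks, *American Economic Review* 114: 2940–2980.

Bolton, P., Harris, C. (1999), Strategic experimentation, *Econometrica* 67: 349–374.

Bramoullé, Y., Kranton, R. (2007), Public goods in networks, *Journal of Economic Theory* 135: 478–494.

Buccapatnam, S., Eryilmaz, A., Shroff, N. (2014), Stochastic bandits with side observations on networks, *Proceedings of ACM SIGMETRICS*.

Cesa-Bianchi, N., Gentile, C., Mansour, Y., Minora, A. (2016), Delay and cooperation in nonstochastic bandits, *Conference on Learning Theory*, arXiv:1602.04741.

Finner, H. (1992), A generalization of Hölder's inequality and some probability inequalities, *Annals of Probability* 20: 1893–1901.

Fudenberg, D., Levine, D. (1983), Subgame-perfect equilibria of finite- and infinite-horizon games, *Journal of Economic Theory* 31: 251–268.

Grossman, S., Stiglitz, J. (1980), On the impossibility of informationally efficient markets, *American Economic Review* 70: 393–408.

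Heidhues, P., Rady, S., Strack, P. (2015), Strategic experimentation with private payoffs, *Journal of Economic Theory* 159: 531–551.

Huang, W., Strack, P., Tamuz, O. (2024), Learning in repeated interactions on networks, *Econometrica* 92: 1–27.

Keller, G., Rady, S., Cripps, M. (2005), Strategic experimentation with exponential bandits, *Econometrica* 73: 39–68.

Mossel, E., Sly, A., Tamuz, O. (2015), Strategic learning and the topology of social networks, *Econometrica* 83: 1755–1794.

Renault, J., Solan, E., Vieille, N. (2025), Strategic experimentation with private payoffs, arXiv:2512.06180.

Wuggenig, M. (2015), Learning faster or more precisely? Strategic experimentation in networks, *working paper*, Bonn Graduate School of Economics.

Zollman, K. (2007), The communication structure of epistemic communities, *Philosophy of Science* 74: 574–587.
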